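# Deterministic Local Set Cover Approximation: The Price of Optimal Locality in Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

For constant element frequency $f\ge2$ and constant $\varepsilon>0$, the standard distributed primal-dual algorithm finds an $f(1+\varepsilon)$-approximate set cover in $O(\log\Delta)$ rounds, where $\Delta$ is the size of the largest set. It sends at most two messages over each link. Even, Ghaffari, and Medina [DISC'18] reduced the number of rounds to the optimal $O(\log\Delta/\log\log\Delta)$, but their algorithm may use a link in every iteration. We show that no deterministic algorithm has both advantages.

We consider deterministic algorithms whose round and message bounds do not depend on the network size. If such an algorithm computes an $\alpha$-approximation and sends at most $B$ messages over each link, then it needs $\Omega(\log\Delta/\log(2\alpha B))-1$ rounds. This holds already for vertex cover, with unique identifiers and unbounded message length. For constant $\alpha$ and $B=(\log\Delta)^{o(1)}$, it exceeds the lower bound of Kuhn, Moscibroda, and Wattenhofer [JACM'16].

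The bound is tight: for constant $f$ and $\varepsilon$ and every $B\ge2$, the round complexity of these algorithms is $\Theta(\log\Delta/\log\min\{B,\log\Delta\})$. Determinism is necessary: a randomized algorithm finds an expected $2(1+\varepsilon)$-approximate vertex cover in $O(\log\Delta/\log\log\Delta)$ rounds with $O(1)$ bits per link in total.

**Keywords and phrases** Distributed Algorithms, Lower Bounds, Congestion, Set Cover, Vertex Cover

## 1 Introduction and Related Work

The set cover algorithm of Even, Ghaffari, and Medina [8] has optimal locality, so it cannot be made faster. This paper asks whether it can be made to communicate less, and determines the trade-off between the two resources. We first recall the setting.

### 1.1 Background

**Distributed Set Cover.** The goal is to cover a ground set by as few of the given sets as possible. Every set has at most $\Delta$ elements, and every element lies in at most $f$ sets. Sets and elements are processors, and a link joins each set to each of its elements. Communication proceeds in synchronous rounds. Vertex cover in graphs is a special case with $f=2$.

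**Congestion.** In each round, a processor may either use a link or stay silent on it. The *congestion* of an algorithm is the largest number of messages that one link carries during an execution. Together with the number of rounds, it governs how fast many algorithms can be run at once on a shared network [10].

**Known Bounds.** Fix $f$ and $\varepsilon$. In the standard distributed primal-dual algorithm (see [8, Section 1.3]), all uncovered elements have the same dual value, which depends only on the round number. Hence a set only has to announce that it joins the cover, and an element only that it is covered. This gives an $f(1+\varepsilon)$-approximation in $O(\log\Delta)$ rounds with congestion 2.

The algorithms of [3, 8, 4] take $O(\log\Delta/\log\log\Delta)$ rounds, which is optimal by [15]. They adjust each dual variable according to feedback from its neighborhood, and they exchange this feedback in every iteration.

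### 1.2 Our Results

Our main result shows that repeated feedback is unavoidable.

► **Theorem 1.** *Let $\alpha\ge1$, and let $\Delta\ge2$, $B\ge1$ and $T\ge0$ be integers. Suppose that a deterministic algorithm computes an $\alpha$-approximate vertex cover in $T$ rounds with congestion at most $B$, in all graphs of maximum degree at most $\Delta$, regardless of their size. Then*
$$T+1\ \ge\ \frac{\log\Delta}{512\,\log(2^{12}\alpha B)}.$$
*This holds even if messages have unbounded length, the $n$ processors have identifiers $1,\dots,n$, and $n$ is known.*

We have not optimized the constants. To our knowledge, no bound better than that of [15] was known for constant-factor approximation under a congestion restriction.

A simplified version of the algorithm of Ben-Basat, Even, Kawarabayashi, and Schwartzman [4] matches Theorem 1. This gives the whole trade-off.

► **Corollary 2.** *Fix $f\ge2$ and $0<\varepsilon<1$, and let $B\ge2$. Among deterministic $f(1+\varepsilon)$-approximation algorithms for set cover with congestion at most $B$ and running time independent of the network size, the optimal number of rounds is*
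$$\Theta\!\left(\frac{\log\Delta}{\log\min\{B,\log\Delta\}}\right).$$

Within this class, the standard primal-dual algorithm is therefore time-optimal for constant congestion. The round complexity of [8] is attainable exactly when $B=(\log\Delta)^{\Omega(1)}$.

The lower bound of [15] also holds for randomized algorithms. Ours provably does not.

► **Theorem 3.** *Fix $0<\varepsilon<1$. There is a randomized algorithm for simple graphs of maximum degree at most $\Delta$ that always outputs a vertex cover, of expected size at most $2(1+\varepsilon)$ times the optimum. In every execution it takes $O(\log\Delta/\log\log\Delta)$ rounds and sends at most six messages of $O(1)$ bits over each link.*

### 1.3 The Main Related Work and Comparison of Techniques

**The Lower Bound of Kuhn, Moscibroda, and Wattenhofer.** Informally, the construction of [15] (see also [5]) delays the algorithm by one round by adding a layer of vertices. The layer multiplies the maximum degree by a parameter $\gamma$, and it adds about a $1/\gamma$ fraction of the vertices to the optimal cover. Thus $T$ rounds lead to degree $\gamma^{O(T)}$ and ratio about $\gamma/T$. The requirement $\gamma>T$ is the source of the $\log\log\Delta$ term.

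That argument compares neighborhoods, so it does not depend on how often links are used. We keep the degree at $\gamma^{O(T)}$ and raise the ratio to about $\gamma/B$.

**Our Method, in a Nutshell.** We build the graph while the algorithm runs. An edge whose other end is still undecided is kept as a loop. Two loops that have carried the same messages can be turned into one edge without the algorithm noticing.

We group vertices into *pools* and spread each pool over $M\approx T/B$ degree scales. Links that stay silent look the same at all scales. So in each round, a small part of a *single* scale can absorb all the loops that must be decided. This part must be added to our cover, but it is only an $O(1/(\gamma M))$ fraction of the pool. Over all rounds the cost is $O(B/\gamma)$.

A vertex that uses many of its loops starts a new pool, which consumes $O(M)$ scales. It keeps only loops that it has just used, so this happens to it at most $B$ times. Restarts for other reasons are also $O(B)$ on average. Hence $O(MB)=O(T)$ scales suffice.

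**Borrowed Ideas.** Joining loops into edges is the "mixing" step of Göös, Hirvonen, and Suomela [12]. Rewiring silent links is the classical edge-crossing argument [1]. Our treatment of identifiers follows [17, 11, 12]; we give the proof because congestion must be preserved. Theorem 3 combines the dichotomy of [3] (either the degree drops or the load grows) with random proposals, as used for matchings in [2]. The pools and their analysis are the new part.

### 1.4 Other Related Work

Dufoulon et al. [7] bound the *total* number of messages needed to approximate vertex cover. Fraigniaud et al. [9] study how often nodes and edges must be activated when polynomially many rounds are allowed. Khoury and Schild [14] prove an $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ bound for maximal matching, which by [3] does not extend to all constant-factor approximations of vertex cover. For recent upper bounds in terms of $n$, see [6].

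## 2 Problem Definition and Model of Computation

### 2.1 The Network

As in [8], we view set cover as vertex cover in a hypergraph of rank at most $f$ and degree at most $\Delta$. Sets are vertices and elements are hyperedges. The size of a minimum cover is $\mathrm{opt}$.

Each vertex and each hyperedge is a processor, and $v$ is linked to $e$ when $v\in e$. Processors know $f$ and $\Delta$, and they number their links. An algorithm must work for every such numbering and every assignment of identifiers.

### 2.2 Port Algorithms

We first prove the lower bound in an auxiliary model.

A *$D$-colored graph* has a finite vertex set $V$, a set of *ports* $P(v)\subseteq[D]$ for each $v$, and, for each $p\in[D]$, an involution $\pi_p$ of $\{v: p\in P(v)\}$. Port $p$ of $v$ *leads to* $\pi_p(v)$. It is a *loop* if $\pi_p(v)=v$. A *cover* is a set that meets $\{v,\pi_p(v)\}$ for every $v$ and every $p\in P(v)$. In particular, a cover contains every vertex that has a loop.

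A *port algorithm* is deterministic, and the initial state of $v$ depends only on $P(v)$. In each round, the state of $v$ determines a message or silence for each port. Then $v$ receives on port $p$ whatever $\pi_p(v)$ sent on port $p$, and it updates its state.

► **Definition 4.** An *$(\alpha,T,B)$ port algorithm* runs for $T$ rounds. On every $D$-colored graph, it outputs a cover of size at most $\alpha$ times the minimum, and no vertex sends more than $B$ messages on one port.

Suppose that port $p$ is a loop at two distinct vertices $u$ and $v$. To *splice* these loops is to redefine $\pi_p(u)=v$ and $\pi_p(v)=u$.

► **Observation 5.** *Suppose that $u$ and $v$ send the same thing on port $p$ in each of the rounds $1,\dots,t$. Then splicing changes no state up to the end of round $t$, and no message sent in rounds $1,\dots,t+1$.*

Indeed, by induction, each vertex receives the same input as before in rounds $1,\dots,t$.

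Sections 3 and 4 prove the following theorem.

► **Theorem 6.** *Let $B,L\ge1$ and $\gamma\ge1088B$ be integers, and let $D\ge\gamma^{256BL}$. Every $(\alpha,BL-1,B)$ port algorithm for $D$-colored graphs has $\alpha\ge\gamma/(512B)$.*

## 3 Description of the Construction

Fix a port algorithm as in Theorem 6, and set
$$T=BL-1,\qquad M=2L,\qquad R=64B,\qquad \delta=8/\gamma,\qquad \eta=\gamma^{-M}.$$
We may assume that $D=\gamma^{256BL}=\gamma^{2MR}$. We build graphs $G_0,\dots,G_T$, one per *stage*, and then a final graph $G^*$.

### 3.1 Pools

At any time, each vertex is a *member* of a pool, a *guard* of a pool, *retired*, or *dropped*. Each member and each guard has a set of *open* ports. This set only shrinks, and removing a port from it is called *closing* the port.

**Mass and copying.** The *mass* of a vertex set is its size divided by $|V|$. Whenever we need a rational fraction of a vertex, we replace the whole graph by sufficiently many disjoint copies. Each copy of a vertex inherits the role and the past of that vertex. Each pool is replaced by the set of all copies of its vertices. Copying changes neither the masses nor the behavior of the algorithm.

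**Setting up a pool.** A new pool has a mass $m$, a *generation* in $\{1,\dots,R\}$, and a *ground set* $P$ of ports. Split $P$ into $\gamma$ equal parts, split each part into $\gamma$ equal parts, and continue for $M$ levels. The parts are called *blocks*. A block of level $j\in\{1,\dots,M\}$ has size $\gamma^{-j}|P|$.

Let $w=(1-\delta)m/M$, and divide the vertices of the pool as follows.

- Mass $\delta m$ becomes guards, with open set $P$.
- For each $j$ and each block $X$ of level $j$, mass $w\gamma^{-j}$ becomes *members of block $X$*, with open set $X$.

Thus each level receives mass $w$.

**Leaving a pool.** A member of block $X$ *leaves* as follows. If it has fewer than $\eta|X|$ open ports, or if its pool has generation $R$, then it closes all its ports and is dropped. Otherwise it *keeps* a set $P'$ of exactly $\eta|X|$ open ports and closes the others. Its copies are then set up as a new pool of the next generation, with ground set $P'$.

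The first pool will have generation 1 and ground set $[D]$. By induction, the size of a ground set of generation $r$ is a power of $\gamma$ and is at least $\gamma^{2M(R-r+1)}$. So all block sizes and all numbers $\eta|X|$ are positive integers.

### 3.2 The Stages

---

**Stage 0.** The graph $G_0$ is a single pool of generation 1 with ground set $[D]$. The ports of each vertex are exactly its open ports, and all of them are loops.

**Stage $t$, for $1\le t\le T$.** Run the algorithm on $G_{t-1}$ and inspect the messages sent in round $t$. Process every pool that exists at the start of the stage.

If $L$ divides $t$, the stage is a *reset*: all members leave, and Step 5 is performed. Otherwise the stage is *ordinary* and consists of Steps 1–5.

1. A member of block $X$ is *loud* if it sends on at least $\eta|X|$ open ports in round $t$. Each loud member leaves, keeping only ports on which it has just sent. Every other member closes the open ports on which it sends. We say that it has *spent* them.
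2. A block of level $j$ is *full* if its remaining members have mass at least $w\gamma^{-j}/2$. The *front* consists of the inclusion-maximal full blocks. These are pairwise disjoint.
3. For each front block $X$, *ban* each port of $X$ that has been spent, now or earlier, by more than half of the remaining members of $X$. All members of the pool close the banned ports.
4. For each member of a front block, a $\delta$ fraction of its copies become guards of the pool, with unchanged open sets. Then every member whose block is not strictly contained in a front block leaves.
5. Call the members and guards of the pool at the start of the stage *old*. For each port $p$ and each old member that closed $p$ during this stage, splice that loop with the open port $p$ of an old guard. Use distinct old guards for the same $p$. Then retire all old guards.

**Final step.** In $G_T$, splice every open port of every member with the same open port of a guard of its pool, again using distinct guards for the same port. The result is $G^*$.

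---

In Step 5, the closed ports include those closed while setting up a new pool.

## 4 Analysis

We first show that the splices are possible and go unnoticed. We then show that few vertices become guards, while many are selected by the algorithm.

### 4.1 Validity of the Construction

► **Claim 7.** *For $0\le t\le T$, stage $t$ can be carried out, and $G_t$ satisfies the following.*

- **(I1)** *Every open port is a loop. Every other port of a non-retired vertex leads to a retired vertex.*
- **(I2)** *In each pool, all members and guards that have port $p$ open send the same thing on $p$ in each of the rounds $1,\dots,t$.*
- **(I3)** *In each pool, at least as many guards as members have port $p$ open.*

*Moreover, stage $t$ changes no message sent in rounds $1,\dots,t$.*

**Proof.** A newly set up pool satisfies (I3). Indeed, a port of its ground set is open at guards of mass $\delta m$, and at members of mass at most $\sum_{j\ge1}w\gamma^{-j}\le2m/\gamma$. The other statements are immediate for $t=0$.

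Let $t\ge1$. By (I3) for $G_{t-1}$, there are enough old guards for Step 5, and this step restores (I1). By (I2) for $G_{t-1}$ and Observation 5, the splices change no message sent in rounds $1,\dots,t$.

We check (I2). A new pool consists of copies of one vertex of $G_{t-1}$, and these send identical messages in rounds $1,\dots,t$. In an old pool, every port that is still open was silent in round $t$, by Step 1. The earlier rounds are covered by induction.

It remains to check (I3) for an old pool after an ordinary stage. Suppose that $p$ is open at some remaining member. Then $p$ has never been banned in this pool, and it lies in a unique front block $X$, say of level $j$.

A member closes a port of its block only by spending it, by a ban, or by leaving. Hence, just before Step 4, at least half of the members of $X$ have $p$ open. Since $X$ is full, the new guards with $p$ open have mass at least
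$$\delta\cdot\tfrac12\cdot\tfrac12\,w\gamma^{-j}=2w\gamma^{-j-1}.$$
Every remaining member with $p$ open belongs to a block that contains $p$ and is strictly contained in $X$. There is one such block at each level $i>j$. These members therefore have mass at most $\sum_{i>j}w\gamma^{-i}\le2w\gamma^{-j-1}$. ◀

► **Claim 8.** *The guards and the retired vertices form a cover of $G^*$. On $G^*$, the algorithm selects every vertex that is a member with an open port in $G_T$.*

**Proof.** The final step is possible by (I3). After it, by (I1), every port of a member or dropped vertex leads to a guard or a retired vertex. This proves the first statement.

A member with an open port has a loop in $G_T$, so the algorithm selects it on $G_T$. By (I2) and Observation 5, the final step changes no state at the end of round $T$, and hence no output. ◀

### 4.2 Accounting for One Pool

Fix a pool with initial mass $m$ and ground set $P$. A reset empties it, so it takes part in fewer than $L$ ordinary stages.

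► **Claim 9.** *The vertices that ever become guards of the pool have mass at most $2\delta m$.*

**Proof.** The initial guards have mass $\delta m$. A front block has no members after Step 4, so each block is in the front at most once. It then supplies at most a $\delta$ fraction of its initial mass. ◀

Call a member of block $X$ *starved* if at some time before leaving it has fewer than $\eta|X|$ open ports.

► **Claim 10.** *The starved members of the pool have mass at most $m/\gamma$.*

**Proof.** A member of block $X$ spends at most $L\eta|X|$ ports in total. By double counting, a front block $X$ causes at most $2L\eta|X|$ bans. Front blocks of one stage are disjoint, so at most $2L^2\eta|P|$ ports are ever banned in the pool.

Consequently, at each level, the fraction of blocks that have more than half of their ports banned is at most
$$4L^2\eta=M^2\gamma^{-M}\le1/\gamma.$$
Here we used $M^2\le4^{M-1}$ for $M\ge2$. A member of any other block $X$ always has at least $(1/2-L\eta)|X|$ open ports. This is at least $\eta|X|$, because $(L+1)\eta\le4L^2\eta\le1/2$. ◀

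A member *earns a credit* from the pool if it leaves because it is loud, if it leaves in a reset, or if it is still a member in $G_T$.

► **Claim 11.** *The members that earn a credit from the pool have mass at least $m/8$.*

**Proof.** The front blocks of one stage are disjoint, so their initial masses sum to at most $w$. The blocks that are never in the front thus have total initial mass at least $(M-L)w=(1-\delta)m/2$.

Let $X$ be such a block. If no member of $X$ leaves in Step 4, then all its members earn a credit. Otherwise, consider the first stage in which one does. In that stage $X$ is contained in no front block, so it is not full. Hence more than half of its initial mass has already left, and those members left because they were loud.

In both cases at least half of the initial mass of $X$ earns a credit. The total is at least $(1-\delta)m/4\ge m/8$. ◀

### 4.3 Proof of Theorem 6

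The next claim is the only place where the congestion bound is used.

► **Claim 12.** *The initial masses of all pools sum to at most $16B$.*

**Proof.** By Claim 11, it suffices to show that every vertex $v$ earns at most $2B$ credits. There are $B-1$ resets, so at most $B$ credits come from resets and from being a member in $G_T$.

Suppose that $v$ is loud for the last time in stage $t$, and let $p$ be an open port on which it sends in round $t$. Open sets only shrink, so $v$ kept $p$ in every earlier stage in which it was loud. By Step 1, it sent on $p$ in each of the corresponding rounds. By Claim 7, all these messages are also sent in the run on $G_T$. Hence $v$ is loud at most $B$ times. ◀

**Proof of Theorem 6.** We combine Claim 12 with the bounds for one pool.

- By Claim 9, the vertices that are ever guards have mass at most $2\delta\cdot16B=256B/\gamma$.
- By Claim 10, the vertices that are ever starved have mass at most $16B/\gamma$.
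- A vertex that reaches generation $R$ has belonged to $R$ pools. Such vertices have mass at most $16B/R=1/4$.

Since $\gamma\ge1088B$, these three masses sum to at most $1/2$. Every other vertex is a member with an open port in $G_T$. By Claim 8, the algorithm selects mass at least $1/2$ on $G^*$, while $G^*$ has a cover of mass at most $256B/\gamma$. Therefore $\alpha\ge\gamma/(512B)$. ◀

## 5 Networks with Identifiers

► **Lemma 13.** *An algorithm as in Theorem 1 yields an $(\alpha,T+1,2B+1)$ port algorithm for $D$-colored graphs, where $D=\lfloor\Delta/2\rfloor$.*

**Proof.** A *labeled graph* is a simple graph with oriented edges colored from $[D]$, in which each vertex has at most one outgoing and one incoming edge of each color. These edges have *labels* $(p,+)$ and $(p,-)$ at the vertex. The maximum degree is at most $\Delta$.

**Step 1: Removing the edge processors.** Fix a large $N$, and consider a finite labeled graph whose vertices have distinct identifiers from $[N]$. We turn it into an input of the given algorithm.

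The edge from $i$ to $j$ gets the identifier $iN+j$. The unused identifiers up to $n=N^2+N$ go to additional isolated vertices, which do not change $\mathrm{opt}$. Each vertex numbers its links in a fixed order of the labels. Each edge numbers the link to its tail first.

The vertices can simulate the algorithm among themselves in $T+1$ rounds. In the first round they exchange identifiers. Afterwards, every message from $v$ to the edge $\{u,v\}$ is sent to $u$ instead. Both endpoints know the initial state of the edge processor and everything it receives, so both can simulate it. After the first round, each vertex sends at most $B$ times over each edge.

**Step 2: Making the algorithm order-invariant.** Define the *history* $h_0(v)$ as the identifier and the label set of $v$. The history $h_t(v)$ consists of $h_{t-1}(v)$ and one entry per label. The entry is $h_{t-1}(u)$ if the corresponding neighbor $u$ sent to $v$ in round $t$, and it is a silence symbol otherwise.

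By induction, $h_t(v)$ determines the state of $v$ after round $t$. So the simulation is described by a *rule* $\sigma$. The rule maps $h_{t-1}(v)$ to the set of labels on which $v$ sends in round $t$, and it maps $h_{T+1}(v)$ to the output of $v$. Extend $\sigma$ arbitrarily to all expressions of this form with identifiers from $[N]$. Conversely, any rule defines a run in which the messages are histories.

A history contains at most $k=(2D+1)^{T+1}$ identifiers. Its *pattern* is obtained by replacing them by their ranks. A rule is *order-invariant* if it depends only on the pattern. There are finitely many such rules, and each can be run on any labeled graph with linearly ordered vertices.

Call an order-invariant rule *good* if, on every finite ordered labeled graph, it outputs an $\alpha$-approximate vertex cover and each vertex sends at most $B$ times over each edge after the first round. We claim that a good rule exists.

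Suppose not. Then there is an $n_0$ such that every order-invariant rule fails on some graph with at most $n_0$ vertices. Color each $k$-subset $S\subseteq[N]$ by the following order-invariant rule: substitute the $i$-th smallest element of $S$ for rank $i$, and apply $\sigma$. The number of colors does not depend on $N$. By Ramsey's theorem, for large $N$ there is a set $I\subseteq[N]$ of size $n_0+k$ whose $k$-subsets all have the same color $\sigma^*$.

Consider a history whose identifiers are among the $n_0$ smallest elements of $I$. Completing these identifiers to a $k$-set with the largest elements of $I$ shows that $\sigma$ and $\sigma^*$ agree on it. Now assign the smallest elements of $I$, in order, to a graph with at most $n_0$ vertices on which $\sigma^*$ fails. Then $\sigma$ fails as well, contradicting Step 1. From now on, fix a good rule.

**Step 3: Making the order useless.** Let $\Gamma$ be the free nilpotent group of sufficiently large class on generators $x_1,\dots,x_D$. Let $F_r$ be its ball of radius $r$. We use three classical facts.

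- **(a)** No nonempty reduced word of length at most $2T+2$ is trivial in $\Gamma$. This holds because the lower central series of a free group has trivial intersection [16, Chapter 5].
- **(b)** $\Gamma$ has a linear order invariant under left multiplication. Indeed, its lower central factors are free abelian [16, Chapter 5], so it can be ordered lexicographically.
- **(c)** $|F_r|$ is bounded by a polynomial in $r$ [18]. Hence $\liminf_r|F_r|/|F_{r-T-2}|=1$.

Given a $D$-colored graph $G$, define an infinite labeled graph $\hat G$ on $V\times\Gamma$. For each $p\in P(v)$, it has an edge of color $p$ from $(v,g)$ to $(\pi_p(v),gx_p)$. It is simple by (a). Order its vertices by their second coordinate, break ties arbitrarily, and run the good rule.

A shortest path in $\hat G$ spells a reduced word. So by (a), distinct vertices that occur in one history have distinct second coordinates. We may therefore write $g$ as the identifier of $(v,g)$ without changing any pattern. By (b), the history of $(v,g)$ is that of $(v,1)$ with all identifiers multiplied by $g$ on the left. The two vertices send on the same labels and have the same output.

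The port algorithm lets $v$ maintain the history of $(v,1)$, which initially depends only on $P(v)$. Vertex $v$ sends this history on port $p$ exactly when $(v,1)$ sends on $(p,+)$ or on $(p,-)$.

The neighbors of $(v,1)$ in color $p$ are $(\pi_p(v),x_p^{\pm1})$. If $v$ hears nothing on port $p$, then neither of them sends to $(v,1)$. Otherwise $v$ learns the history of $(\pi_p(v),1)$, from which it computes their histories and whether they send. So $v$ can update the history of $(v,1)$. At the end, it gives the output of $(v,1)$. Let $C\subseteq V$ be the selected set.

Finally, let $\hat G_r$ be the finite subgraph induced by $V\times F_r$. The vertices in $V\times F_{r-T-2}$ behave identically in $\hat G_r$ and in $\hat G$. Since the rule is good, taking $r$ large shows that $C$ is a cover of $G$ and that each vertex sends at most $2B+1$ messages on each port.

If $C^*$ is a minimum cover of $G$, then $C^*\times F_r$ covers $\hat G_r$. Therefore
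$$|C|\cdot|F_{r-T-2}|\le\alpha\,|C^*|\cdot|F_r|.$$
By (c), $|C|\le\alpha|C^*|$. ◀

## 6 Proof of the Main Result

**Proof of Theorem 1.** Let $T'=T+1$ and $B'=\min\{2B+1,T'\}$. A vertex sends on a port at most once per round, so Lemma 13 gives an $(\alpha,T',B')$ port algorithm for $D=\lfloor\Delta/2\rfloor$.

Set $L=\lceil(T'+1)/B'\rceil$ and $\gamma=\lceil1088\alpha B'\rceil\le3265\alpha B$. Then $T'+1\le B'L\le2T'$. After adding silent rounds, the port algorithm runs for exactly $B'L-1$ rounds.

Since $\gamma/(512B')>\alpha$, Theorem 6 implies that $D<\gamma^{256B'L}\le\gamma^{512T'}$. Hence
$$\Delta\le2D+1<2\gamma^{512T'}\le(2^{12}\alpha B)^{512(T+1)}.$$
Taking logarithms completes the proof. ◀

## 7 Upper Bounds

### 7.1 The Trade-off Is Tight

The following algorithm is the raise/stuck scheme of [4], without levels and with "raise" conveyed by silence.

► **Lemma 14.** *For every integer $K\ge2$ and every $0<\varepsilon<1$, a deterministic algorithm computes an $f(1+\varepsilon)$-approximate set cover in $O(\log\Delta/\log K+fK/\varepsilon)$ rounds with congestion at most $(f+1)\lceil K/\varepsilon\rceil+2$.*

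**Proof.** Initially $C=\emptyset$, and each hyperedge has $x(e)=\varepsilon/\Delta$ and $y(e)=0$. Let $y[v]=\sum_{e\ni v}y(e)$, and let $x[v]$ be the sum of $x(e)$ over the uncovered $e\ni v$. Each iteration has three steps.

1. Each uncovered $e$ adds $x(e)$ to $y(e)$.
2. Each $v\notin C$ with $y[v]\ge1$ joins $C$, and its hyperedges become covered.
3. Each $v$ with $x[v]>\varepsilon/K$ *objects*. An uncovered hyperedge with an objecting vertex is *held*. Every other uncovered hyperedge multiplies $x(e)$ by $K$.

Step 3 preserves $x[v]\le\varepsilon$, so $y[v]\le1+\varepsilon$ at all times. Summing this over an optimal cover gives $\sum_ey(e)\le(1+\varepsilon)\,\mathrm{opt}$. Hence
$$|C|\le\sum_vy[v]\le f(1+\varepsilon)\,\mathrm{opt}.$$

After an objection of $v$, the next iteration increases $y[v]$ by more than $\varepsilon/K$. So $v$ objects at most $\lceil K/\varepsilon\rceil$ times, and a hyperedge is held at most $f\lceil K/\varepsilon\rceil$ times. Since $x(e)\le\varepsilon$, the value $x(e)$ is multiplied at most $\log_K\Delta$ times. This bounds the number of iterations.

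An iteration takes four rounds. Vertices send only "join" and "object". Hyperedges send only "covered" and "held", together with the exponent $i$ for which $x(e)=\varepsilon K^i/\Delta$. From these messages each vertex maintains the multiset of exponents of its uncovered hyperedges, and thus $x[v]$ and $y[v]$. The congestion bound follows. ◀

Like the algorithm of [8], this implementation needs neither identifiers nor numbered links.

**Proof of Corollary 2.** The lower bound is the maximum of Theorem 1, with $\alpha=2f$, and the $\Omega(\log\Delta/\log\log\Delta)$ bound of [15] for constant-factor approximation of vertex cover.

For the upper bound, let $b=\min\{B,\sqrt{\log\Delta}\}$. If $b$ is below a suitable constant depending on $f$ and $\varepsilon$, use the standard primal-dual algorithm. Otherwise, use Lemma 14 with $K=\Theta(b)$, chosen so that the congestion is at most $b$. ◀

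### 7.2 Randomization Avoids the Trade-off

**Proof of Theorem 3.** Edge processors only forward messages. We may assume that $\Delta\ge16$. Set
$$K=\lceil\sqrt{\log\Delta}\,\rceil,\qquad \lambda=\lceil2/\varepsilon\rceil,\qquad J=\lceil\log_K\Delta\rceil+2K\lambda+1,$$
$$s=\lceil8K\ln(J(\Delta+1)/\varepsilon)\rceil,\qquad c=\lambda s.$$
The algorithm maintains a set of *accepted* edges. Let $a(v)$ be the number of accepted edges at $v$. An edge is *live* if it is neither accepted nor covered. Let $d(v)$ be the number of live edges at $v$. A vertex that joins the cover notifies its neighbors.

**Phase 1.** Repeat the following $J$ times.

1. Each $v$ *proposes* a uniformly random set of $\min\{s,d(v)\}$ of its live edges.
2. Each $u$ accepts as many of the proposals it received as possible, up to $c-a(u)$, and replies to them. Here $a(u)$ is the value at the start of the iteration.
3. Each vertex that now has $a(v)\ge c$ joins the cover.

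After these iterations, every vertex that still has a live edge *fails* and joins the cover.

**Phase 2.** Set $y(e)=1/c$ for accepted edges and $y(e)=0$ for the others. All uncovered edges are accepted at this point. Repeat the following $\lceil\log_{1+1/\lambda}c\rceil$ times: multiply $y(e)$ by $1+1/\lambda$ for every uncovered edge, and add each vertex with $y[v]\ge1$ to the cover. After this, every edge is covered.

**Rounds and congestion.** The algorithm takes $O(J+\lambda\log c)=O(\log\Delta/\log\log\Delta)$ rounds. A vertex that rejects a proposal joins the cover in the same iteration, so a proposed edge is never live again. Phase 2 needs only the notifications. Hence each endpoint of an edge originates at most one proposal, one reply and one notification on it.

**Failure probability.** Fix a vertex $v$ and an iteration that starts with $d(v)>s$. Condition on the past and on the proposals of all other vertices. Call a live edge $\{v,u\}$ *free* if $u$ receives fewer than $c-a(u)$ proposals from vertices other than $v$. A proposal of $v$ on a free edge is accepted. If the edge is not free, then $u$ joins the cover in this iteration.

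If at most $d(v)/K$ edges are free, then $d(v)$ drops by a factor of at least $K$. Otherwise $v$ proposes more than $s/K$ free edges in expectation. By the Chernoff bound, which also holds for sampling without replacement [13], $a(v)$ then grows by at least $s/(2K)$, except with probability $e^{-s/(8K)}$.

After $\lceil\log_K\Delta\rceil$ drops or $2K\lambda$ such increases, we have $d(v)\le s$. One more iteration leaves $v$ with no live edge. So $v$ fails with probability at most $Je^{-s/(8K)}\le\varepsilon/(\Delta+1)$.

**Approximation ratio.** There are at most $(\Delta+1)\,\mathrm{opt}$ non-isolated vertices, so at most $\varepsilon\cdot\mathrm{opt}$ vertices fail in expectation.

Phase 1 maintains $a(v)\le c+s$. Thus $y[v]\le1+1/\lambda$ at the start of Phase 2, and Phase 2 preserves this bound. Every selected vertex that did not fail has $y[v]\ge1$. As in Lemma 14, there are at most $2(1+1/\lambda)\,\mathrm{opt}\le(2+\varepsilon)\,\mathrm{opt}$ such vertices. The expected total is at most $2(1+\varepsilon)\,\mathrm{opt}$. ◀

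## 8 Discussion

For constant $f$ and $\varepsilon$, a deterministic algorithm whose bounds do not depend on the network size can beat the standard primal-dual algorithm by a factor of $k$ only by sending $2^{\Omega(k)}$ messages over some link. For vertex cover, sampling removes this cost. Our construction does not apply to sampling because it needs all copies of a vertex to behave alike.

Three questions remain open.

1. The Ramsey argument makes our hard networks very large, so Theorem 1 does not exclude algorithms whose time and congestion grow with $n$. Does it survive an additive $O(\log^*n)$ term in both?
2. What is the exact dependence on $\varepsilon$ at constant congestion?
3. Does Theorem 3 extend to set cover with $f\ge3$?

## References

1. B. Awerbuch, O. Goldreich, D. Peleg, and R. Vainish. A trade-off between information and communication in broadcast protocols. *J. ACM*, 37(2), 1990.
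2. R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari, and G. Schwartzman. Distributed approximation of maximum independent set and maximum matching. In *PODC*, 2017.
3. R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *J. ACM*, 64(3), 2017.
4. R. Ben-Basat, G. Even, K. Kawarabayashi, and G. Schwartzman. Optimal distributed covering algorithms. In *DISC*, 2019. arXiv:1902.09377.
5. C. Coupette and C. Lenzen. A breezing proof of the KMW bound. arXiv:2002.06005, 2020.
6. P. Davies-Peck. Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition. arXiv:2605.13264, 2026.
7. F. Dufoulon, S. Pai, G. Pandurangan, S. V. Pemmaraju, and P. Robinson. The message complexity of distributed graph optimization. arXiv:2311.14811, 2023.
8. G. Even, M. Ghaffari, and M. Medina. Distributed set cover approximation: Primal-dual with optimal locality. In *DISC*, pages 22:1–22:14, 2018.
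9. P. Fraigniaud, P. Montealegre, I. Rapaport, and I. Todinca. Energy-efficient distributed algorithms for synchronous networks. arXiv:2301.11988, 2023.
10. M. Ghaffari. Near-optimal scheduling of distributed algorithms. In *PODC*, 2015.
11. M. Göös, J. Hirvonen, and J. Suomela. Lower bounds for local approximation. *J. ACM*, 60(5), 2013. arXiv:1201.6675.
12. M. Göös, J. Hirvonen, and J. Suomela. Linear-in-$\Delta$ lower bounds in the LOCAL model. In *PODC*, 2014. arXiv:1304.1007.
13. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
14. S. Khoury and A. Schild. Round elimination via self-reduction: Closing gaps for distributed maximal matching. arXiv:2505.15654, 2025.
15. F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *J. ACM*, 63(2), 2016.
16. W. Magnus, A. Karrass, and D. Solitar. *Combinatorial Group Theory*. Interscience, 1966.
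17. M. Naor and L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 24(6), 1995.
18. J. A. Wolf. Growth of finitely generated solvable groups and curvature of Riemannian manifolds. *J. Differential Geom.*, 2, 1968.
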